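# Minimax Bounds for Meta Learning: Optimal Rates without Task Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hellström and Durisi (2022) study meta learning from $n$ samples of each of $\hat n$ tasks, with a shared representation $h\in\mathcal H$ and task-specific functions $f_i\in\mathcal F$. They state a bound for a new task of order $\sqrt{\mathcal C(\mathcal H)/(n\hat n)+\mathcal C(\mathcal F)/n}$, up to logarithms, where $\mathcal C$ measures complexity. For binary classification and every nondegenerate pair $(\mathcal F,\mathcal H)$, we determine the minimax excess risk on a new task up to universal constants, jointly in $n$, $\hat n$, the confidence $\delta$, and the optimal loss. Let $d_t$ be the VC dimension of the $t$-task class. For $n\ge d_1$ and $\log(1/\delta)\le\hat n$, the agnostic and realizable rates are
$$
\sqrt{\frac{d_{\hat n}}{n\hat n}}+\frac{\log(1/\delta)}{\hat n}\sqrt{\frac{d_1}{n}}
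\qquad\text{and}\qquad
\frac{d_{\hat n}+d_1\log(1/\delta)}{n\hat n}.
$$
No task diversity is assumed. The upper bound follows from a stronger inequality, in which gains on some tasks cannot offset losses on others, and it has an analogue for all bounded losses. Our learner does not freeze the representation. We show that this is necessary: for frozen representations, the rate stated by Hellström and Durisi fails. We also correct their one-step information-theoretic bound.

## 1 Introduction

A meta learner uses data from $\hat n$ tasks to help a base learner solve a further task from the same environment. In representation learning, the tasks are assumed to be well served by predictors $f_i\circ h$ with a common $h$. A basic question is whether the cost of learning $h$ is spread over the $\hat n$ tasks or over all $n\hat n$ samples. In this paper, we show that the second answer holds on a new task, with high probability and for arbitrary environments, and we identify the exact rate.

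**Classical learning theory for meta learning.** Task environments and multitask versions of the VC dimension go back to Baxter [2]. The bounds of [3] divide the complexity of $\mathcal H$ by $n\hat n$ on the observed tasks, but only by $\hat n$ on a new task. The factor $n\hat n$ is recovered in [4] under a task-diversity assumption.

The closest work to ours is that of Aliakbarpour et al. [5]. They show that the VC dimension of the multitask class characterizes multitask learning, up to a logarithm in the realizable case. They also give reductions between multitask learning and *improper* meta learning, in which the meta learner need not output a member of $\mathcal H$. These reductions characterize meta learning in certain parameter regimes. For proper meta learners, Alon et al. [6] prove a lower bound of order $1/\hat n$. A separation between frozen and fine-tuned representations appears in [7].

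**Information-theoretic analysis of meta learning.** Hellström and Durisi [1] bound the generalization gap by the evaluated conditional mutual information (e-CMI) of [8]. Their main application concerns a class $\mathcal H$ with Natarajan dimension $d_N$ and range of size $N$, and a class $\mathcal F$ with VC dimension $d_{\rm VC}$. They state [1, Cor. 4] that the average gap between the loss on a new task and the meta-training loss is at most
$$
\sqrt{\frac{2d_N\log\big(\binom N2\frac{4en\hat n}{d_N}\big)+4\hat n d_{\rm VC}\log\frac{2en}{d_{\rm VC}}}{n\hat n}} .\tag{1}
$$
They also give interpolating, high-probability, and excess risk versions. Their samplewise e-CMI bounds have since been refined in [9]. High-probability PAC-Bayesian bounds such as [10, 11] contain an environment-level term that does not decrease with $n$.

**Optimal rates in conventional learning.** For a single task, Engelund Mathiasen, Qian, and Zhivotovskiy [12] recently obtained the optimal excess risk at every noise level. They combine a new leave-one-out rule with the suffix averaging of [13].

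We use both tools, but they do not suffice here. The independent units in meta learning are tasks, so the usual martingale argument costs $\sqrt{\log(1/\delta)/\hat n}$ in the agnostic case, however large $n$ is. Markov's inequality does not help either, since the excess risk of an improper learner can be negative.

**Contributions.** In Section 3, we construct a learner that trains on every subset of the tasks and lets each task select a subset. There are exponentially many subsets, but the selection costs only a constant per task on average.

- Theorem 1 bounds the average loss of this learner. It removes the logarithms in $n$ and $\hat n$ from (1) and interpolates between slow and fast rates.
- Theorem 2, our main upper bound, controls the *positive part* of the task-wise excess loss with high probability. Theorem 3 gives an analogue for bounded losses.
- Theorem 4 shows that the resulting excess risk is minimax optimal for each nondegenerate pair $(\mathcal F,\mathcal H)$, in all parameters at once. To our knowledge, this is the first such characterization for meta learning.
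- Proposition 1 shows that (1) is false for the learners considered in [1], which freeze the representation. Proposition 2 supplies the term missing from the underlying one-step analysis.

## 2 Problem Setup and Notation

A task $\tau$ is a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$, and an environment $\mathcal D$ is a distribution over tasks. The loss $\ell(g,z)$ of a predictor $g$ lies in $[0,1]$. We write $[t]=\{1,\dots,t\}$ and $x_+=\max\{x,0\}$. The letters $c$ and $C$ denote positive universal constants. All maps are assumed measurable.

The meta learner receives $Z_1,\dots,Z_{\hat n}$, where $\tau_i\sim\mathcal D$ and $Z_i\sim\tau_i^n$ independently over $i$. It outputs an arbitrary object $U$. On a new task $\tau$, the base learner receives $U$ and $Z_0\sim\tau^n$, and outputs a predictor $g$. Both learners may be randomized. The population loss on $\tau$ and the meta-population loss are
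$$
L_\tau(U)=\mathbb E_{Z_0,\,g,\,z\sim\tau}\,\ell(g,z),\qquad L_{\mathcal D}(U)=\mathbb E_{\tau\sim\mathcal D}L_\tau(U).
$$
High-probability statements refer to the draw of $U$. The benchmarks are
$$
L^h_\tau=\inf_{f\in\mathcal F}\mathbb E_{z\sim\tau}\,\ell(f\circ h,z),\qquad L^*=\inf_{h\in\mathcal H}\mathbb E_{\tau\sim\mathcal D}L^h_\tau ,
$$
and the average meta-training loss of empirical risk minimization,
$$
\widehat L=\mathbb E\inf_{h,f_1,\dots,f_{\hat n}}\frac1{n\hat n}\sum_{i=1}^{\hat n}\sum_{z\in Z_i}\ell(f_i\circ h,z)\le L^* .
$$

Except in Theorem 3 and Proposition 2, we take $\mathcal Y=\{0,1\}$ and the zero-one loss. As in [5], let $d_t$ be the VC dimension of the class
$$
\{(i,x)\mapsto f_i(h(x)) : h\in\mathcal H,\ f_1,\dots,f_t\in\mathcal F\}
$$
on $[t]\times\mathcal X$. We assume that $d_1<\infty$ and that $\mathcal F\circ h$ contains two distinct classifiers for some $h$. Then $d_t$ is nondecreasing and $t\le d_t\le td_1$. Our bounds involve
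$$
r=\frac{d_{\hat n}}{n\hat n},\qquad r_1=\frac{d_1}{n},\qquad p=\min\Big\{1,\frac{\log(1/\delta)}{\hat n}\Big\},
$$
where $\delta\in(0,1)$, and the function
$$
\psi(L,x)=\min\Big\{1,\ \sqrt{\min\{L,1\}\,x}+x\Big\}.
$$

## 3 Bounds for Meta Learning with Task Pooling

We first describe the learner, and then give its average and high-probability guarantees. All proofs are in Appendix A.

### 3.1 The Learner

Let $k=\lfloor n/3\rfloor$. We assume $n\ge3$, so that $k\ge n/5$. For $n\le2$ we have $r\ge1/2$, and the classification bounds below hold for any learner.

The construction uses a multitask learner, which maps one block of $k$ examples per task to one predictor per task. For classification, it works as follows. Tag each instance with its task, and draw $J$ uniformly from $[k]$. To label $x$ for task $i$, replace the $J$th instance of that task by $x$ and discard its label. Then predict the missing label by the leave-one-out rule of [12] (Lemma 1), applied to the multitask class of the tasks involved.

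The following *joint procedure* takes $t$ data sets with $3k$ examples each.

1. Put the data sets in uniformly random order. Shuffle each one independently, and cut the $i$th into blocks $A_i,B_i,B_i'$ of size $k$.
2. For $I\subseteq[t]$ and $i\in[t]$, let $g_{I,i}$ be the predictor for task $i$ that the multitask learner produces from $(A_l)_{l\in I\cup\{i\}}$. Let $v_i(I)$ be its total loss on $B_i$.
3. Let $\pi_1(I)=\frac12\mathbb 1\{I=\emptyset\}+2^{-t-1}$. For $i=1,\dots,t$, choose $\alpha_i>0$ such that
$$
\sum_I\pi_i(I)\,e^{u_i(I)^2/4}=2,\qquad\text{where } u_i(I)=\big(\alpha_i-\sqrt{v_i(I)}\big)_+ ,\tag{2}
$$
and set
$$
\omega_i(I)=\pi_i(I)\big(e^{u_i(I)^2/4}-1\big),\qquad \pi_{i+1}(I)=\tfrac12\mathbb 1\{I=\emptyset\}+\tfrac14\big(\pi_i(I)+\omega_i(I)\big).\tag{3}
$$
4. For task $i$, draw $I_i\sim\omega_i$ and return $g_{I_i,i}$.

The sum in (2) increases continuously from $1$ to $\infty$ with $\alpha_i$, so a solution exists. By (2), each $\omega_i$ and $\pi_i$ is a probability distribution. The blocks $B'_i$ are used only in the analysis.

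Our meta learner stores the first $3k$ examples of each task. Our base learner draws $t$ uniformly from $\mathcal T=\{\lceil\hat n/2\rceil,\dots,\hat n\}$. It runs the joint procedure on the first $3k$ examples of $Z_1,\dots,Z_{t-1},Z_0$, and returns the predictor for $Z_0$. Neither learner uses $\delta$ or $L^*$.

The normalization (2) is modeled on NormalHedge [14], and (3) mixes in past posteriors as in [15]. Competing with one expert per subpopulation is an idea from multi-group learning [16].

### 3.2 Average Bound

**Theorem 1 (Average bound).** *For every environment, the learner of Section 3.1 satisfies*
$$
\sqrt{\mathbb E L_{\mathcal D}(U)}\le\sqrt{\widehat L}+288\sqrt r .
$$

To compare with [1], we bound $d_t$ in their setting.

**Corollary 1.** *Let $\mathcal H$ have Natarajan dimension $d_N$ and range of size $N$, and let $\mathcal F$ have VC dimension $d_{\rm VC}$. Then $d_t\le6d_N\log_2(2N)+6t\,d_{\rm VC}$. Hence*
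$$
\mathbb E L_{\mathcal D}(U)-\widehat L\le C\Big(\sqrt{\widehat L\,\bar r}+\bar r\Big),\qquad \bar r=\frac{d_N\log(2N)}{n\hat n}+\frac{d_{\rm VC}}n .
$$

For any $\widehat L$, this bounds the meta-population loss at the rate (1), without the logarithms in $n$ and $\hat n$. For $\widehat L=0$, it does the same for the fast rate of [1, Cor. 5].

An average bound of this kind can also be obtained by combining [12] with a multitask-to-meta reduction in the spirit of [5]. The selection step (2)–(3) is needed for the results that follow.

### 3.3 High-probability Bounds

**Theorem 2 (Task-wise bound).** *Fix an environment $\mathcal D$, a representation $h\in\mathcal H$, and $\eta\in(0,1]$. With probability at least $1-\delta$, the learner of Section 3.1 satisfies*
$$
\mathbb E_{\tau\sim\mathcal D}\big(L_\tau(U)-(1+\eta)L^h_\tau\big)_+\le C\Big(\frac r\eta+p\min\Big\{1,\sqrt{r_1},\frac{r_1}\eta\Big\}\Big).\tag{4}
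$$

The positive part is inside the expectation, and $h$ need not be optimal. Thus, if $h$ suits only part of the environment, the learner competes with $h$ on that part, whatever the other tasks are.

The bound also tolerates a change of environment. On the same event, every $\mathcal D'$ with density at most $K$ with respect to $\mathcal D$ satisfies (4) with the right-hand side multiplied by $K$.

Optimizing $\eta$ gives the excess risk.

**Corollary 2 (Excess risk).** *Let*
$$
\Psi(L)=\psi(L,r)+p\,\psi(L/p,\,r_1).
$$
*For every environment, with probability at least $1-\delta$, we have $L_{\mathcal D}(U)-L^*\le C\,\Psi(L^*)$.*

The selection step does not rely on the labels being binary. For a general loss, define the multitask Rademacher complexity
$$
\mathfrak R_t=\sup_{(z_{ij})\in\mathcal Z^{t\times k}}\mathbb E\sup_{h,f_1,\dots,f_t}\frac1{kt}\sum_{i,j}\epsilon_{ij}\,\ell(f_i\circ h,z_{ij}),
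$$
where the $\epsilon_{ij}$ are independent uniform signs.

**Theorem 3 (Bounded losses).** *Let $\ell$ be any loss with values in $[0,1]$, and let $n\ge3$. Assume that empirical risk minimizers over $(h,f_1,f_2,\dots)$ exist, and use one as the multitask learner. For every $\mathcal D$ and $h$, with probability at least $1-\delta$,*
$$
\mathbb E_{\tau\sim\mathcal D}\big(L_\tau(U)-L^h_\tau\big)_+\le12\,\mathfrak R_{\hat n}+16\,p\,\mathfrak R_1+\frac{132}{\sqrt k}.
$$

Here the output always belongs to $\mathcal F\circ\mathcal H$. For Lipschitz models, the Gaussian chain rules of [3, 4] bound multitask complexities at the rate $\sqrt{\mathcal C(\mathcal H)/(n\hat n)+\mathcal C(\mathcal F)/n}$, up to logarithms. Theorem 3 carries this rate over to a new task without task diversity.

## 4 Tightness of the Bounds

We now show that Corollary 2 cannot be improved, and that its rate is out of reach when the representation is frozen.

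### 4.1 Minimax Excess Risk

Let $\mathcal E(n,\hat n,\delta,L)$ be the infimum of all $\varepsilon\ge0$ for which some meta learner and base learner satisfy
$$
\mathbb P\big(L_{\mathcal D}(U)-L^*>\varepsilon\big)\le\delta
$$
in every environment with $L^*\le L$.

**Theorem 4 (Minimax rate).** *Assume that $\mathcal F\circ h$ shatters two points for some $h\in\mathcal H$. For all $n,\hat n\ge1$, $L\in[0,1]$, and $0<\delta\le1/50$,*
$$
c\,\Psi(L)\le\mathcal E(n,\hat n,\delta,L)\le C\,\Psi(L).
$$
*The lower bound holds even if the meta learner is given the distributions $\tau_1,\dots,\tau_{\hat n}$.*

The constants do not depend on $\mathcal F$ or $\mathcal H$. Taking $L=1$ and $L=0$ gives the two rates in the abstract. By the last sentence of the theorem, the rate is unchanged if the observed tasks have more samples than the new one.

The second term of $\Psi$ has a simple meaning. With probability about $\delta$, a part of the environment of mass about $p$ is never observed. On that part, the base learner pays for the whole class $\mathcal F\circ\mathcal H$. Hence $\log(1/\delta)$ multiplies a complexity term, whereas in conventional learning it is added to one. In the agnostic case, the second term is of no larger order than the first when $\log(1/\delta)\le\sqrt{\hat n}$, since $r_1\le\hat nr$.

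As an example, take halfspaces on linear representations $\mathbb R^D\to\mathbb R^m$ with $m\le D$. By [5], $d_1=D+1$, and $d_{\hat n}$ is of order $Dm+m\hat n$ for $\hat n>m$. Theorem 4 therefore gives the minimax rate for this model explicitly.

### 4.2 Frozen Representations

Call a learner *frozen* if the meta learner selects $h_U\in\mathcal H$ and the base learner outputs a member of $\mathcal F\circ h_U$. This is the setting of [1, Sec. 4].

**Proposition 1.** *There are classes with $N=2$ and $d_N=d_{\rm VC}=1$ such that the following hold for all $n,\hat n$ and every frozen learner.*

1. *In some environment, $\mathbb E L_{\mathcal D}(U)-\widehat L\ge1/(7\sqrt{\hat n})$.*
2. *In some environment with $\widehat L=L^*=0$, we have $\mathbb E L_{\mathcal D}(U)\ge1/(16\hat n)$.*

The second part uses the rare-task argument of [6]. Neither lower bound depends on $n$, while (1) vanishes as $n\to\infty$. Applied to empirical risk minimization, the proposition therefore contradicts the one-step bounds in [1, Cors. 4–6] and the excess risk bound in [1, Cor. 8]. It also contradicts [1, Cor. 2 and Thm. 5]. Indeed, in our example the $2\hat n$ predictors considered there take at most $2^{2\hat n+1}$ joint values, so the CMI stays bounded as $n\to\infty$.

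The difficulty lies in a single step. In [1], a supersample $\tilde Z$ contains $\hat n$ pairs of tasks, each task having $n$ pairs of examples. A uniform bit $\hat S_i$ selects the observed task in pair $i$. A uniform bit $S^{i,a}_j$ selects the training example in pair $j$ of task $(i,a)$. The proofs treat the $n\hat n$ variables $(\hat S_i,S^{i,0}_j,S^{i,1}_j)$ as independent, although $n$ of them share each $\hat S_i$. The samplewise bounds in [1, Thms. 1–3] do not use this step.

The one-step bound can be repaired. Let $\lambda^{i,a}_{j,l}$ be the loss of the predictor for task $(i,a)$ on example $l\in\{0,1\}$ of its $j$th pair. Let $G$ be the mean loss on the test examples of the unobserved tasks, minus the mean loss on the training examples of the observed tasks. Let $\mu^{i,a}$ be the mean of all $2n$ losses of task $(i,a)$, and put
$$
\beta=\frac1{\hat n}\sum_{i=1}^{\hat n}(\mu^{i,1}-\mu^{i,0})^2 .
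$$

**Proposition 2 (Corrected one-step bound).** *Let $Q$ be the law of $\lambda$ given $(\tilde Z,\hat S,S)$, and let $P$ be its law given $\tilde Z$. For any learners and any loss in $[0,1]$, with probability at least $1-\delta$ over $(\tilde Z,\hat S,S)$,*
$$
|\mathbb E_QG|\le\sqrt{\Big(\frac2{n\hat n}+\frac{4\,\mathbb E_Q\beta}{\hat n}\Big)\Big(D_{\rm KL}(Q\|P)+\log\frac{\sqrt2}\delta\Big)} .
$$

This recovers the order stated in [1, Thm. 5] when $\mathbb E_Q\beta=O(1/n)$, that is, when the tasks are about equally difficult for the learner.

## 5 Conclusions

We determined the minimax excess risk of meta learning for binary classification. It is governed by $d_{\hat n}$ at constant confidence, and also by $d_1$ at high confidence. The cost of the representation is spread over all $n\hat n$ samples without task diversity, provided that the representation is not frozen.

Our learner stores its data and enumerates all subsets of tasks, so it is not efficient, and we have not optimized its constants. Whether an efficient or compressed learner attains the same rates remains open. So does the exact rate when the observed tasks have far fewer samples than the new task.

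## References

[1] F. Hellström and G. Durisi. Evaluated CMI bounds for meta learning: Tightness and expressiveness. NeurIPS, 2022. arXiv:2210.06511.

[2] J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

[3] A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.

[4] N. Tripuraneni, M. I. Jordan, and C. Jin. On the theory of transfer learning: The importance of task diversity. NeurIPS, 2020.

[5] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. COLT, 2024. arXiv:2312.13978.

[6] Y. Alon, S. Hanneke, S. Moran, and U. Shalit. On the ERM principle in meta-learning. arXiv:2411.17898, 2024.

[7] K. Chua, Q. Lei, and J. D. Lee. How fine-tuning allows for effective meta-learning. NeurIPS, 2021.

[8] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

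[9] W. Wen, T. Gong, Y. Dong, Z. Gao, and Y.-J. Liu. A unified information-theoretic framework for meta-learning generalization. arXiv:2501.15559, 2025.

[10] A. Pentina and C. H. Lampert. A PAC-Bayesian bound for lifelong learning. ICML, 2014.

[11] H. Zakerinia, A. Behjati, and C. H. Lampert. More flexible PAC-Bayesian meta-learning by learning learning algorithms. ICML, 2024.

[12] M. Engelund Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[13] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.

[14] K. Chaudhuri, Y. Freund, and D. Hsu. A parameter-free hedging algorithm. NeurIPS, 2009.

[15] O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 2002.

[16] C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.

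[17] D. Haussler and P. M. Long. A generalization of Sauer's lemma. *J. Combin. Theory Ser. A*, 1995.

[18] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

## A Proofs

Section A.1 collects the lemmas. Sections A.2–A.4 prove the results in the order in which they were stated.

**Notation summary.** Run the joint procedure on fixed data sets $z_1,\dots,z_t$. Indices refer to these data sets, whichever order the procedure draws. With expectations over the randomness of the procedure only, let
$$
M_i=\mathbb E\sum_{z\in B_i'}\ell(g_{I_i,i},z),\qquad V_i(I)=\mathbb E\,v_i(I).
$$
Because the order is random, permuting the data sets permutes the $M_i$. For a given $h$, let
$$
\rho_i=\frac13\inf_{f\in\mathcal F}\sum_{z\in z_i}\ell(f\circ h,z).
$$
All three quantities lie in $[0,k]$. Since $A_i$ is a uniformly random third of $z_i$,
$$
\mathbb E\inf_{h',(f_i)}\sum_{i\in I}\sum_{z\in A_i}\ell(f_i\circ h',z)\le\sum_{i\in I}\rho_i .\tag{5}
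$$
We write $L_{\tau,t}(U)$ for the loss of our base learner given its draw of $t$. We will also use the following consequence of Minkowski's inequality, for $X,Y\ge0$ and a constant $b\geq 0$:
$$
\sqrt X\le\sqrt Y+b\ \text{ a.s.}\quad\Longrightarrow\quad\sqrt{\mathbb EX}\le\sqrt{\mathbb EY}+b.\tag{6}
$$

### A.1 Useful Lemmas

**Lemma 1 (Leave-one-out rule [12, Thm. 2]).** *Consider a binary class of VC dimension at most $d$, with $d\ge1$, and a finite sequence of instances, possibly with repetitions. There is a deterministic rule that predicts each label from the instances and the other labels, with the following property. For every labeling, its number of errors is at most*
$$
\rho+120\sqrt{d\rho}+7202d\le\big(\sqrt\rho+85\sqrt d\big)^2,
$$
*where $\rho$ is the smallest number of errors made by a member of the class.*

**Lemma 2 (Rademacher sums).** *Let $\xi=\sum_j\epsilon_ja_j$, with independent uniform signs $\epsilon_j$. If $s>0$ and $\sum_ja_j^2\le s$, then $\mathbb Ee^{\xi^2/(4s)}\le\sqrt2$.*

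*Proof.* For an independent standard Gaussian $\Gamma$,
$$
\mathbb Ee^{\xi^2/(4s)}=\mathbb Ee^{\Gamma\xi/\sqrt{2s}}\le\mathbb Ee^{\Gamma^2/4}=\sqrt2 .\qquad\square
$$

The next lemma is the core of the upper bounds.

**Lemma 3 (Selection).** *For any loss in $[0,1]$, any multitask learner, any $I\subseteq[t]$, and any $i\in[t]$,*
$$
\sqrt{\sum_{l\in I}M_l}\le\sqrt{\sum_{l\in I}V_l(I)}+6\sqrt t,\qquad \sqrt{M_i}\le\sqrt{V_i(\{i\})}+6 .
$$

*Proof.* By (6), we may condition on the order. We rename the data sets so that it is $1,\dots,t$.

We first bound the $u_i$. By (3), $\pi_{i+1}(I)\ge\frac14\pi_i(I)e^{u_i(I)^2/4}$. Since $\pi_1(I)\ge2^{-t-1}$ and $\pi_{t+1}(I)\le1$, every $I$ satisfies
$$
\sum_{i=1}^tu_i(I)^2\le4(3t+1)\log2\le16t .\tag{7}
$$
Since $\pi_i(\emptyset)\ge1/2$, equation (2) also gives
$$
u_i(\emptyset)^2\le4\log4\le16 .\tag{8}
$$

Next, we compare the losses on $B_i$ and $B_i'$. For $K\subseteq[t]$, let $w_i(K)$ be the total loss of $g_{K,i}$ on $B_i'$, and let
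$$
\Delta_i(K)=\big(\sqrt{w_i(K)}-\sqrt{v_i(K)}\big)_+ .
$$
Pair the $j$th entries of $B_i$ and $B_i'$. Condition on the internal randomness of the multitask learner and on all the shuffles, except for the order within these $k$ pairs. This fixes $\pi_i$, every $g_{K,i}$, and every sum $v_i(K)+w_i(K)$.

The difference $w_i(K)-v_i(K)$ is then a Rademacher sum. Its squared coefficients add up to at most $v_i(K)+w_i(K)$, because $(x-y)^2\le x+y$ on $[0,1]^2$. We have $(\sqrt w-\sqrt v)^2\le(w-v)^2/(v+w)$ when $v+w>0$, and $\Delta_i(K)=0$ otherwise. Lemma 2 therefore yields
$$
\mathbb E\sum_K\pi_i(K)\,e^{\Delta_i(K)^2/4}\le\sqrt2 .\tag{9}
$$

For $\Delta\ge u\ge0$, we have $u^2+(\Delta-u)^2\le\Delta^2$. Together with $x\le e^{x-1}$, this shows that
$$
e^{u^2/4}(\Delta-u)_+^2\le\frac4e\,e^{\Delta^2/4}\qquad\text{for all }u,\Delta\ge0 .
$$
Let $\zeta_i=(\Delta_i(I_i)-u_i(I_i))_+$. Since $\omega_i(K)\le\pi_i(K)e^{u_i(K)^2/4}$, inequality (9) gives $\mathbb E\zeta_i^2\le4\sqrt2/e\le4$.

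On the support of $\omega_i$ we have $u_i>0$, so $\sqrt{v_i(I_i)}=\alpha_i-u_i(I_i)$. Hence, for every fixed $I$,
$$
\sqrt{w_i(I_i)}\le\alpha_i+\zeta_i\le\sqrt{v_i(I)}+u_i(I)+\zeta_i .\tag{10}
$$
The first claim follows from (7), (10), and the triangle inequality for the norm $(\sum_{i\in I}\mathbb E X_i^2)^{1/2}$. For the second, apply (10) with $I=\emptyset$, and use (8) and $g_{\emptyset,i}=g_{\{i\},i}$. $\square$

**Lemma 4 (Pooling for classification).** *For every $h\in\mathcal H$, $I\subseteq[t]$, and $i\in[t]$,*
$$
\sqrt{\sum_{l\in I}M_l}\le\sqrt{\sum_{l\in I}\rho_l}+91\sqrt{d_t},\qquad \sqrt{M_i}\le\sqrt{\rho_i}+91\sqrt{d_1}.
$$

*Proof.* The case $I=\emptyset$ is trivial, so let $i\in I$. Given $J$, exchanging the $J$th entry of $A_i$ with any one entry of $B_i$ preserves the law of the blocks. Thus the error probability of $g_{I,i}$ on each entry of $B_i$ equals the probability that the leave-one-out rule, run on $(A_l)_{l\in I}$, errs at position $(i,J)$.

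As $J$ is uniform, $V_i(I)$ is the expected number of leave-one-out errors in $A_i$. The multitask class for the tasks in $I$ has VC dimension $d_{|I|}$. By Lemma 1, (5), and (6),
$$
\sqrt{\sum_{l\in I}V_l(I)}\le\sqrt{\sum_{l\in I}\rho_l}+85\sqrt{d_{|I|}} .
$$
Now apply Lemma 3, using $d_{|I|}\le d_t$, $t\le d_t$, and $1\le d_1$. $\square$

The following lemma is the forward and reverse martingale argument of [13], in the form that we apply to tasks.

**Lemma 5 (Suffix averaging).** *Let $Z_1,\dots,Z_{\hat n}$ be i.i.d. For $t\in\mathcal T$, let $\phi_t(z_1,\dots,z_{t-1};z_t)\in[0,b]$ be symmetric in its first $t-1$ arguments. Suppose that*
$$
\frac1t\sum_{i=1}^t\phi_t\big((z_l)_{l\ne i};z_i\big)\le a\qquad\text{for all }z_1,\dots,z_t .
$$
*Let $X_t=\phi_t(Z_1,\dots,Z_{t-1};Z_t)$ and $Y_t=\mathbb E[X_t\mid Z_1,\dots,Z_{t-1}]$. With probability at least $1-\delta$,*
$$
\frac1{|\mathcal T|}\sum_{t\in\mathcal T}Y_t\le3a+8bp .
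$$

*Proof.* By scaling, let $b=1$. Let $\mathcal S_t$ be the $\sigma$-algebra of events invariant under permutations of $Z_1,\dots,Z_t$. For $s>t$, the variable $X_s$ is $\mathcal S_t$-measurable. By exchangeability, $\mathbb E[X_t\mid\mathcal S_t]\le a$. Use $e^x\le1+(e-1)x$ on $[0,1]$, and condition on $\mathcal S_t$ for increasing $t$. This gives
$$
\mathbb E\exp\Big(\sum_tX_t\Big)\le e^{(e-1)a|\mathcal T|}.
$$
Let $c_0=1-1/e$. Use $e^{-x}\le1-c_0x$ on $[0,1]$, and condition on $Z_1,\dots,Z_{t-1}$ for decreasing $t$. This gives
$$
\mathbb E\exp\Big(\sum_t(c_0Y_t-X_t)\Big)\le1 .
$$
By the Cauchy–Schwarz inequality, $\mathbb E\exp(\frac{c_0}2\sum_tY_t)\le e^{(e-1)a|\mathcal T|/2}$. By Markov's inequality, with probability at least $1-\delta$,
$$
\sum_tY_t\le ea|\mathcal T|+4\log(1/\delta).
$$
Since $|\mathcal T|\ge\hat n/2$, the claim follows when $p<1$. When $p=1$, it follows from $Y_t\le1$. $\square$

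Finally, we need a standard Assouad-type construction (see, e.g., [18, Ch. 14]).

**Lemma 6 (A hard task).** *Let $x_0,\dots,x_{s-1}$ be distinct, with $s\ge2$, and let $\Lambda\in[0,1]$. For $\sigma\in\{0,1\}^{s-1}$, let $\operatorname{dist}(g,\sigma)$ be the fraction of $j\in[s-1]$ with $g(x_j)\ne\sigma_j$. There are tasks $\tau_\sigma$ on these points and a number $\kappa\ge\psi(\Lambda,s/n)/32$ with the following properties.*

1. *The labeling $(0,\sigma)$ is Bayes optimal for $\tau_\sigma$ and has loss at most $\Lambda$.*
2. *The loss of any $g$ exceeds the Bayes loss by at least $\kappa\operatorname{dist}(g,\sigma)$.*
3. *Let $\sigma$ be uniform. If $g$ is computed from $n$ samples of $\tau_\sigma$ and from information independent of $\sigma$ and these samples, then $\mathbb E\operatorname{dist}(g,\sigma)\ge1/4$.*

*Proof.* Set
$$
\theta=\min\Big\{1,\frac{s-1}{8n}\Big\},\qquad q=\max\{\theta,\Lambda\},\qquad\gamma=\sqrt{\theta/q}.
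$$
Give $x_0$ mass $1-q$ and label $0$. Give every other $x_j$ mass $q/(s-1)$, and label $\sigma_j$ with probability $(1+\gamma)/2$.

The Bayes loss is $q(1-\gamma)/2$. It is zero if $\Lambda\le\theta$ and at most $\Lambda$ otherwise, which proves the first property.

The second property holds with $\kappa=q\gamma=\max\{\theta,\sqrt{\theta\Lambda}\}$. Let $y=\min\{1,s/n\}$. Since $\theta\ge y/16$, we get $\kappa\ge(y+\sqrt{\Lambda y})/32\ge\psi(\Lambda,s/n)/32$.

If $\sigma$ and $\sigma'$ differ in one coordinate, the Hellinger affinity of $\tau_\sigma$ and $\tau_{\sigma'}$ is
$$
1-\frac q{s-1}\big(1-\sqrt{1-\gamma^2}\big)\ge1-\frac{\theta}{s-1}\ge1-\frac1{8n}.
$$
Their $n$-fold products have affinity at least $7/8$, and hence total variation distance at most $\sqrt{1-(7/8)^2}<1/2$. Each coordinate of $\sigma$ is therefore guessed incorrectly with probability at least $1/4$. $\square$

### A.2 Proofs for Section 3.2

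*Proof of Theorem 1.* Fix $t\in\mathcal T$, and run the joint procedure on the first $3k$ examples of $Z_1,\dots,Z_t$. The data set $Z_t$ can play the role of $Z_0$. Given $\tau_t$, its block $B'_t$ is independent of the returned predictor. Thus
$$
\mathbb E[M_t/k\mid Z_1,\dots,Z_{t-1},\tau_t]=L_{\tau_t,t}(U).\tag{11}
$$
By exchangeability, $\mathbb E\,\mathbb E_\tau L_{\tau,t}(U)=\mathbb E\sum_{i\le t}M_i/(kt)$.

Lemma 4 holds for all $h$ simultaneously, so we may apply it with $I=[t]$ and the $h$ that minimizes $\sum_{i\le t}\rho_i$. For this $h$, the quantity $\sum_i\rho_i/(kt)$ is the smallest empirical loss on a $t\times3k$ subarray of the meta-training set. Its expectation is unchanged if the subarray is chosen uniformly at random. Evaluating at a minimizer for the full array then shows that this expectation is at most $\widehat L$.

Since $d_t/(kt)\le10r$, implication (6) gives
$$
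\sqrt{\mathbb E\,\mathbb E_\tau L_{\tau,t}(U)}\le\sqrt{\widehat L}+91\sqrt{10r}\le\sqrt{\widehat L}+288\sqrt r .
$$
Averaging over $t$ with (6) completes the proof. $\square$

*Proof of Corollary 1.* Consider a shattered subset of $[t]\times\mathcal X$ with $m$ points, of which $m_i$ belong to task $i$. By [17], $\mathcal H$ induces at most $\sum_{j\le d_N}\binom mj\binom N2^j$ patterns on these points. For each such pattern, Sauer's lemma shows that $f_i$ induces at most $\sum_{j\le d_{\rm VC}}\binom{m_i}j$ patterns on task $i$.

The binomial theorem gives $\sum_{j\le d}\binom mj\le4^d(5/4)^m$. Therefore
$$
2^m\le(2N)^{2d_N}\,4^{td_{\rm VC}}\,(25/16)^m .
$$
Since $\log_2(32/25)>1/3$, the bound on $d_t$ follows. The second claim follows by squaring the inequality in Theorem 1. $\square$

### A.3 Proofs for Section 3.3

*Proof of Theorem 2.* We apply Lemma 5 to
$$
\phi_t(z_1,\dots,z_{t-1};z_t)=\frac1k\big(M_t-(1+\eta)\rho_t\big)_+ ,
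$$
which is symmetric in its first $t-1$ arguments.

To find $a$, let $I=\{i:M_i>(1+\eta)\rho_i\}$. This set is determined by the data sets and does not depend on the randomness of the procedure, so Lemma 4 applies to it. Using $(\sqrt x+y)^2\le(1+\eta)x+2y^2/\eta$, we get
$$
\frac1{kt}\sum_{i=1}^t\big(M_i-(1+\eta)\rho_i\big)_+\le\frac{2\cdot91^2\,d_t}{\eta kt}\le\frac{20\cdot91^2\,r}\eta=:a .
$$

To find $b$, use the second inequality of Lemma 4. As above, it gives $M_t-(1+\eta)\rho_t\le2\cdot91^2d_1/\eta$. Since $\sqrt{M_t}+\sqrt{\rho_t}\le2\sqrt k$, it also gives $M_t-\rho_t\le182\sqrt{kd_1}$. Hence
$$
\phi_t\le\min\Big\{1,\ 182\sqrt{5r_1},\ \frac{10\cdot91^2\,r_1}\eta\Big\}=:b .
$$

Finally, $\mathbb E[\rho_t/k\mid Z_1,\dots,Z_{t-1},\tau_t]\le L^h_{\tau_t}$. By (11) and Jensen's inequality,
$$
Y_t\ge\mathbb E_\tau\big(L_{\tau,t}(U)-(1+\eta)L^h_\tau\big)_+ .
$$
Since $L_\tau(U)$ is the average of $L_{\tau,t}(U)$ over $t\in\mathcal T$, convexity gives
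$$
\mathbb E_\tau\big(L_\tau(U)-(1+\eta)L^h_\tau\big)_+\le\frac1{|\mathcal T|}\sum_{t\in\mathcal T}Y_t .\tag{12}
$$
Lemma 5 now proves (4) with $C=10^6$. $\square$

*Proof of Corollary 2.* We may assume $\sqrt{L^*r}+r<1$, since otherwise $\Psi(L^*)\ge1$. Choose $h$ with $\mathbb E_\tau L^h_\tau\le L^*+r$. For any fixed $\eta\in(0,1]$, Theorem 2 gives, with probability at least $1-\delta$,
$$
L_{\mathcal D}(U)-L^*\le C\Big(\eta L^*+\frac r\eta+p\min\Big\{1,\sqrt{r_1},\frac{r_1}\eta\Big\}\Big).
$$
For $x>0$, the choice $\eta=\min\{1,\sqrt{x/L^*}\}$, read as $1$ if $L^*=0$, satisfies $\eta L^*+x/\eta\le2(\sqrt{L^*x}+x)$.

If $L^*\ge p$ or $r_1\ge1$, take $x=r$. The claim follows because $\min\{1,\sqrt{r_1}\}\le\psi(L^*/p,r_1)$ in this case.

Otherwise, take $x=r+pr_1$ and bound the minimum by $r_1/\eta$. The claim follows from
$$
\sqrt{L^*x}+x\le\psi(L^*,r)+p\Big(\sqrt{L^*r_1/p}+r_1\Big)\le\psi(L^*,r)+2p\,\psi(L^*/p,r_1).\qquad\square
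$$

*Proof of Theorem 3.* Fix a nonempty $I\subseteq[t]$. The total loss of the empirical risk minimizer on $(B_i)_{i\in I}$ is at most its total loss on $(A_i)_{i\in I}$ plus
$$
\sup_{h',(f_i)}\sum_{i\in I}\sum_{j=1}^k\big(\ell(f_i\circ h',B_{i,j})-\ell(f_i\circ h',A_{i,j})\big).
$$
The law of the blocks is invariant under exchanging any $A_{i,j}$ with $B_{i,j}$. By symmetrization, this supremum has expectation at most $2k|I|\mathfrak R_{|I|}$. With (5), we get
$$
\sum_{i\in I}V_i(I)\le\sum_{i\in I}\rho_i+2k|I|\,\mathfrak R_{|I|}.
$$
Since all $M_i$ and $V_i(I)$ are at most $k$, Lemma 3 implies
$$
\sum_{i\in I}M_i\le\sum_{i\in I}V_i(I)+12t\sqrt k,\qquad M_i\le V_i(\{i\})+12\sqrt k .
$$
By Jensen's inequality, $t\mathfrak R_t$ is nonnegative and nondecreasing in $t$. Thus $|I|\mathfrak R_{|I|}\le\hat n\mathfrak R_{\hat n}\le2t\,\mathfrak R_{\hat n}$ for $t\in\mathcal T$.

Taking $I=\{i:M_i>\rho_i\}$, we see that $\phi_t=(M_t-\rho_t)_+/k$ satisfies the assumptions of Lemma 5 with
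$$
a=4\mathfrak R_{\hat n}+\frac{12}{\sqrt k},\qquad b=2\mathfrak R_1+\frac{12}{\sqrt k}.
$$
The derivation of (12) is valid for any loss and for $\eta=0$. The result follows from Lemma 5 and $p\le1$. $\square$

### A.4 Proofs for Section 4

*Proof of Theorem 4.* The upper bound follows from Corollary 2, since $\Psi$ is nondecreasing. For the lower bound, we fix any learners and treat the two terms of $\Psi$ separately.

*The term $\psi(L,r)$.* Let $t=2\hat n$. We first find $t$ groups of $s$ instances each, with $s\ge\max\{2,d_t/(4t)\}$, such that every labeling of the groups is realized by a common $h$ and one $f\in\mathcal F$ per group.

If $d_t<4t$, take $t$ copies of a pair shattered by some $\mathcal F\circ h$. Otherwise, let $s=\lfloor d_t/(2t)\rfloor$, and take a shattered subset of $[t]\times\mathcal X$ of size $d_t$, with $m_i$ points in task $i$. Cut the points of each task into groups of size $s$, discarding remainders. This gives
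$$
\sum_i\lfloor m_i/s\rfloor\ge d_t/s-t\ge t
$$
groups, of which we keep $t$. In both cases, $s/n\ge r/8$.

Apply Lemma 6 with $\Lambda=L$ to each group, so that $\kappa\ge\psi(L,r)/256$. Draw independent uniform labelings $\sigma=(\sigma^1,\dots,\sigma^t)$. Let $\mathcal D_\sigma$ choose a group uniformly and return its task. A single $h$ attains the Bayes loss on all these tasks. Hence $L^*\le L$ and
$$
L_{\mathcal D_\sigma}(U)-L^*\ge\kappa W,\qquad W=\frac1t\sum_{i=1}^t\mathbb E\big[\operatorname{dist}(g^i,\sigma^i)\mid U,\sigma\big]\in[0,1],
$$
where $g^i$ is the output of the base learner when the new task comes from group $i$.

Condition on the groups of the observed tasks. At least half of the groups are unobserved, and for each of them, $U$ is independent of $\sigma^i$. By Lemma 6, $\mathbb EW\ge1/8$, and so $\mathbb P(W\ge1/16)\ge1/15>\delta$. The same probability bound holds for some fixed $\sigma$. Therefore
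$$
\mathcal E\ge\psi(L,r)/4096 .
$$

*The term $p\,\psi(L/p,r_1)$.* Apply Lemma 6 to $s=d_1\ge2$ points shattered by $\mathcal F\circ\mathcal H$, with $\Lambda=\min\{1,L/p\}$. Let $\mathcal D_\sigma$ return $\tau_\sigma$ with probability $p/4$, and the point mass at $(x_0,0)$ otherwise. One member of $\mathcal F\circ\mathcal H$ is Bayes optimal for both tasks. Hence $L^*\le L$ and
$$
L_{\mathcal D_\sigma}(U)-L^*\ge\frac p4\,\kappa W,\qquad W=\mathbb E[\operatorname{dist}(g,\sigma)\mid U,\sigma],
$$
where $g$ is the output of the base learner on $\tau_\sigma$.

Let $\sigma$ be uniform. All observed tasks equal the point mass with probability
$$
(1-p/4)^{\hat n}\ge e^{-p\hat n/2}\ge\sqrt\delta .
$$
Given this event, $U$ is independent of $\sigma$. So $W$ has conditional mean at least $1/4$, and $W\ge1/8$ with conditional probability at least $1/7$. Since $\sqrt\delta/7>\delta$, some fixed $\sigma$ shows that
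$$
\mathcal E\ge p\,\psi(L/p,r_1)/1024 .
$$

Together, the two bounds give $\mathcal E\ge\Psi(L)/8192$. The independence statements remain true if the meta learner sees $\tau_1,\dots,\tau_{\hat n}$, which proves the last claim. $\square$

*Proof of Proposition 1.* Let $\mathcal X=\{0,1\}^2$. Let $\mathcal H$ consist of the coordinate maps $h_1,h_2$, and let $\mathcal F$ consist of the identity and the negation on $\{0,1\}$. For $a\in\{1,2\}$, let $\tau^{(a)}$ have a uniform instance $x$ and label $h_a(x)$. On $\tau^{(a)}$, the predictor $h_a$ has loss $0$, and both members of $\mathcal F\circ h_{3-a}$ have loss $1/2$.

For the first claim, let $\mathcal D$ be uniform on the two tasks. Every frozen learner has $L_{\mathcal D}(U)\ge1/4$. Let $\xi$ be the number of observed tasks of type 1 minus the number of type 2. Using the representation of the more frequent type, we find
$$
\widehat L\le\frac14-\frac{\mathbb E|\xi|}{4\hat n}.
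$$
By Hölder's inequality, $\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}/(\mathbb E\xi^4)^{1/2}\ge\sqrt{\hat n/3}$. The claim follows since $4\sqrt3<7$.

For the second claim, let $\mathcal D_a$ return $\tau^{(a)}$ with probability $1/(2\hat n)$, and the point mass at $((0,0),0)$ otherwise. Then $\widehat L=L^*=0$. With probability at least $1/2$, only the point mass is observed. Given this event, the law of $h_U$ does not depend on $a$, so for some $a$ we have $h_U=h_{3-a}$ with conditional probability at least $1/2$. In that case, $L_{\mathcal D_a}(U)\ge1/(4\hat n)$. Multiplying the three factors proves the claim. $\square$

*Proof of Proposition 2.* Write each loss as the mean of its pair plus or minus half the difference within the pair. This gives
$$
G=\frac1{\hat n}\sum_i(-1)^{\hat S_i}(\mu^{i,1}-\mu^{i,0})+\frac1{2n\hat n}\sum_{i,a,j}(-1)^{S^{i,a}_j}\big(\lambda^{i,a}_{j,1}-\lambda^{i,a}_{j,0}\big).
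$$
For a fixed array $\lambda$, this is a Rademacher sum in the membership bits. Its squared coefficients add up to at most
$$
s(\lambda)=\frac{\beta}{\hat n}+\frac1{2n\hat n}.
$$
Since $P$ does not depend on the bits, Lemma 2 gives $\mathbb E_{\tilde Z,\hat S,S}\,\mathbb E_P\,e^{G^2/(4s)}\le\sqrt2$. By Markov's inequality and the Donsker–Varadhan formula, with probability at least $1-\delta$,
$$
\mathbb E_Q\frac{G^2}{4s}\le D_{\rm KL}(Q\|P)+\log\frac{\sqrt2}\delta .
$$
The result follows from the Cauchy–Schwarz inequality $(\mathbb E_QG)^2\le\mathbb E_Q[4s]\;\mathbb E_Q[G^2/(4s)]$. $\square$
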